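\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pout}{P_{\mathrm{out}}}

\title{A Polynomial Memory--Sample Tradeoff\\ for Stochastic Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian linear regression in dimension $d$ can be learned from $O(d)$ independent samples, whatever the condition number $\kappa$ of the covariance. We prove that a learner with at most $d^2/\mathrm{poly}(\kappa\log d)$ bits of memory needs $\Omega(d\sqrt{\kappa})$ samples, even to improve on the zero predictor by a constant. In this range accelerated stochastic gradient descent is therefore optimal among all algorithms, up to logarithmic factors. Memory $d^{2-\delta}$ costs a factor $d^{\Omega(\delta)}$ in sample size, whereas earlier tradeoffs for Gaussian regression were at most logarithmic in the accuracy. This establishes, for noisy labels, the polynomial dependence on $\kappa$ conjectured by Sharan, Sidford and Valiant. It also determines when a sample size near the effective dimension requires storing something as large as a sketch: for eigenvalues bounded by $i^{-p}$, exactly when $p>2$.
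\end{abstract}

\section{Introduction}
Sketching is the standard remedy for ill-conditioned regression. A small random summary of the data is turned into a preconditioner, after which first-order methods converge quickly \cite{Woodruff14}. The size of the summary is governed by the \emph{effective dimension} $d_\lambda$, and the same quantity governs the sample complexity of regularized loss minimization \cite{HKZ14,AG18}.

Agarwal and Gonen \cite{AG18} asked whether a learner has to use sketching in order to enjoy such sample bounds. They showed that any minimizer of the regularized empirical risk attains them, and they studied how the size of the preconditioner trades off against the number of iterations. A learner that minimizes the empirical risk, however, keeps its data or their covariance, and either is at least as large as a sketch. Learners that keep only a few vectors are known to succeed only with a sample size that grows with the condition number. We address two questions.
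\begin{enumerate}
\item \textbf{The price of not keeping a sketch.} Must every learner with subquadratic memory pay for ill-conditioning with additional samples? If so, how many?
\item \textbf{The role of the spectrum.} For which eigenvalue decays can a learner with nearly linear memory get by with about $d_\lambda$ samples?
\end{enumerate}
We answer the first question with the optimal power of the condition number, and the second for every polynomial decay. The lower bounds assume nothing about the learner except the number of bits it keeps.

\subsection{Problem setting}
Let $(x,y)\in\R^d\times\R$ be a centered Gaussian vector with $\E y^2\le1$ and unknown distribution. Write $\Sigma=\E[xx^\top]$. The risk of $w\in\R^d$ is
\[
F(w)=\E(w^\top x-y)^2 .
\]
The linear model is thus well specified, with noise variance $\min_wF(w)$.

\begin{defn}
An \emph{$S$-bit learner} reads i.i.d.\ examples $(x_1,y_1),\dots,(x_N,y_N)$ in order. Starting from a fixed $s_0$, it updates its state by $s_i=f_i(s_{i-1},x_i,y_i,\xi)\in\{0,1\}^S$ and outputs $\hat w=f(s_N,\xi)\in\R^d$. Here $f_i$ and $f$ are arbitrary measurable maps, and $\xi$ is an independent random tape that is not charged to the memory.
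\end{defn}

In \cite{AG18} the learner is also given a constraint set on which all predictions are bounded. Such a set may itself encode a preconditioner, and our learners are not given one.

For an eigenvalue profile $\Lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$, the effective dimension is
\[
d_\mu=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\mu}.
\]
A learner is \emph{$(\Lambda,B,\epsilon)$-accurate} if, whenever $\lambda_i(\Sigma)\le\lambda_i$ for all $i$, it achieves $F(\hat w)\le\min_{\|w\|\le B}F(w)+\epsilon$ with probability at least $0.9$.

\paragraph{Notation:} The letters $c,C$ denote positive absolute constants whose values may change. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection onto a subspace $L$ is $P_L$.

\subsection{Main Results}
\subsubsection{The memory--sample tradeoff}

\begin{thm}\label{thm:main}
Let $d$ be even and sufficiently large. Let $\kappa\ge400$, $\kappa^{-1/2}\le\sigma^2\le1$ and
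\[
d\le S\le\frac{d^2}{(\kappa\log d)^{13}} .
\]
For every $S$-bit learner that reads $N$ examples, there is a Gaussian distribution with $\E y^2=1$, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\min_wF(w)\le\sigma^2$ on which, with probability at least $0.9$,
\[
F(\hat w)\ge\left(1+\frac{C\,(N+d)}{\sigma^2\,d\sqrt\kappa}\right)^{-1}.
\]
\end{thm}

Fix a small constant $\sigma$ and let $\kappa$ grow. Ordinary least squares has expected excess risk at most $\sigma^2d/(N-d-1)$, so $2d+1$ examples bring its expected risk down to $2\sigma^2$. A learner covered by the theorem still has risk $1-o(1)$ after $o(d\sqrt\kappa)$ examples, which is essentially the risk of $w=0$.

The order $d\sqrt\kappa$ is optimal up to logarithmic factors. Accelerated stochastic gradient descent keeps a constant number of vectors and reaches any constant excess risk on Gaussian data with $\tilde O(d\sqrt\kappa)$ examples \cite{JKKNS18}.

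For larger condition numbers we may apply the theorem with $\min\{\kappa,d^{\delta/14}\}$ in place of $\kappa$. For fixed $\delta\in(0,1]$, a learner with $d^{2-\delta}$ bits that achieves excess risk $1/4$ must then have
\[
N+d=\Omega\big(d\cdot\min\{\sqrt\kappa,\ d^{\delta/28}\}\big).
\]
This is $d\cdot\kappa^{\Omega(1)}$ whenever $\kappa$ is bounded by a fixed polynomial in $d$.

\begin{rem}
Sharan, Sidford and Valiant \cite{SSV19} conjectured a polynomial dependence on $\kappa$ under subquadratic memory. In their model the labels are essentially noiseless and the target is uniformly random. Our labels are noisy and our target depends on $\Sigma$, so we do not settle the noiseless version. We also leave open whether $d\sqrt\kappa$ remains the answer beyond the range of Theorem \ref{thm:main}. The exponent $13$ has not been optimized.
\end{rem}

\subsubsection{Consequences for the effective dimension}
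Theorem \ref{thm:main} gives a lower bound for every eigenvalue profile.

\begin{cor}\label{cor:profile}
Let $j\le d$ be even and sufficiently large, $400\le\kappa\le\lambda_jB^2$ and $j\le S\le j^2/(\kappa\log j)^{13}$. Every $(\Lambda,B,1/4)$-accurate $S$-bit learner has $N+j\ge c\,j\sqrt\kappa$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} in dimension $j$ with $\sigma^2=1/4$, multiplying the instances by $\sqrt{\lambda_j}$ and padding them with zeros. The resulting covariance is dominated by the profile. The minimum-norm optimal predictor satisfies $w^\top\Sigma w\le1$, so $\|w\|^2\le\kappa/\lambda_j\le B^2$. An accurate learner therefore has $F(\hat w)\le1/2$ with probability at least $0.9$, and the bound follows.
\end{proof}

In the other direction, applying the proximal point method recursively removes the need for a stored preconditioner.

\begin{thm}\label{thm:upper}
Fix $\alpha,\epsilon\in(0,1)$ and suppose that $\lambda:=\epsilon/(2B^2)\le\lambda_1$. There is a $(\Lambda,B,\epsilon)$-accurate learner with
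\[
S=O\big(d\log^2(2d\lambda_1/\lambda)\big),\qquad
N=O\Big(\max_{\lambda\le\mu\le\lambda_1}d_\mu\,(\mu/\lambda)^{1/2+\alpha}\Big),
\]
where the constants depend only on $\alpha$ and $\epsilon$.
\end{thm}

Together these results locate a threshold for polynomial decay. We normalize so that the ambient and the effective dimensions are comparable. With unlimited memory, $O(d_\lambda)$ examples then suffice.

\begin{cor}\label{cor:threshold}
Fix $p>0$ and $\delta\in(0,1]$. Let $\lambda_i=i^{-p}$, $B^2=d^p$ and $\epsilon=1/4$, so that $d_\lambda=\Theta(d)$.
\begin{enumerate}
\item If $p\le2$, there is an accurate learner with $\tilde O(d_\lambda)$ bits and $O(d_\lambda^{1+\delta})$ examples.
\item If $p>2$, every accurate learner with $d_\lambda^{2-\delta}$ bits needs $\Omega\big(d_\lambda^{\,1+\delta(p-2)/(30p)}\big)$ examples.
\end{enumerate}
\end{cor}
\begin{proof}
If $p\le2$ then $\lambda_i/\lambda\le8(d/i)^2$, which gives $d_\mu=O(d\sqrt{\lambda/\mu})$. Apply Theorem \ref{thm:upper} with $\alpha=\delta/2$. If $p>2$, apply Corollary \ref{cor:profile} with $S=d^{2-\delta}$, $\kappa=d^{\delta/15}$ and $j$ the largest even integer below $d\kappa^{-1/p}$.
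\end{proof}

\section{Related work}
\subsection{Memory bounds for regression}
Raz \cite{Raz16} proved that learning parities requires quadratic memory or exponentially many examples. Over the reals, gradient methods rule out so large a gap for polynomially conditioned problems. For isotropic Gaussian data, Sharan, Sidford and Valiant \cite{SSV19} showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ examples at accuracy $\epsilon$. This was recently improved to $\Omega(d\log(1/\epsilon))$, with exact labels \cite{OpenAI26}. These bounds concern high precision, and give $\Omega(d)$ at constant accuracy.

Dagan, Kur and Shamir \cite{DKS19} proved that one pass over a fixed system of $d$ equations needs $\Omega(d^2)$ bits, and asked about statistical versions of their result. The preprint \cite{Precond26} bounds the number of bits needed to encode the preconditioner of a preconditioned gradient method. To our knowledge, Theorem \ref{thm:main} is the first bound for arbitrary learners in which limited memory raises the sample complexity of dense Gaussian regression by a polynomial factor at constant accuracy.

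\subsection{Oracle bounds and algorithms}
Lower bounds of order $\sqrt\kappa$, up to logarithmic factors, are known for the number of matrix--vector queries \cite{Simchowitz18,BHSW20}, and for the number of rounds of distributed methods that obey a span condition \cite{AS15}. Polynomial memory--query tradeoffs are known for nonsmooth convex optimization \cite{MSSV22}. In these models each step of the algorithm comes with an explicit query vector. A learner that applies an arbitrary function to each example supplies no such vector, and most of our proof goes into extracting one.

Theorem \ref{thm:upper} builds on the proximal point reduction of \cite{FGKS15,AG18}. Similar recursions over scales appear in \cite{KMSSVY22,DMY25,DS25}. We include the theorem to show that the threshold $p=2$ is sharp.

\subsection{Origin of the tools}
Splitting what an algorithm knows into a few exposed coordinates and a pseudorandom remainder is the idea behind presampling \cite{Unruh07} and query-to-communication lifting \cite{GPW17}. That short messages carry little Fisher information was used by Barnes, Han and \"Ozg\"ur \cite{BHO20}. Lemma \ref{lem:under} is a form of the undersampling principle of Cohen et al.\ \cite{CLMMPS15}, which \cite{AG18} use to test the effective dimension. Lemma \ref{lem:transport} is an instance of semigroup interpolation \cite{BGL14}.

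\section{Preliminaries}
We identify $\CC^k$ with $\R^{2k}$, and use the real inner product $\langle A,A'\rangle=\mathrm{Re}\,\tr(A^*A')$ for complex vectors and matrices. Gradients and standard Gaussians refer to this inner product. Unless stated otherwise, \emph{Lipschitz} refers to the operator norm.

\subsection{Undersampling}
A sum of small positive matrices is small on the subspace that a random sample of the terms misses. The proof is in Appendix \ref{sec:additional}.

\begin{lem}\label{lem:under}
Let $k\ge2$, and let $D_1,\dots,D_J$ be fixed matrices with $k$ rows. Mark each of them independently with probability $q$. Let $P$ project onto the orthogonal complement of the columns of the marked matrices. Then
\[
\E\big\|P\,[D_1,\dots,D_J]\big\|^2\le\frac{C\log k}{q}\max_b\|D_b\|^2 .
\]
\end{lem}

\subsection{The unitary group}
We give $U(r)$ the Riemannian metric induced by the Frobenius norm.

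\begin{thm}[\cite{MM13}]\label{thm:lsi}
Haar measure on $U(r)$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le\frac Cr\E\|\nabla f\|_F^2$. In particular it satisfies the Poincar\'e inequality $\mathrm{Var}(f)\le\frac Cr\E\|\nabla f\|_F^2$.
\end{thm}

The next lemma is also proved in Appendix \ref{sec:additional}. Note that it measures the gradient in operator norm.

\begin{lem}\label{lem:transport}
Let $\pi$ be a smooth positive probability density on $U(r)$, $r\ge2$. For every $1$-Lipschitz $\varphi:U(r)\to\R$,
\[
|\E_\pi\varphi-\E_{\mathrm{Haar}}\varphi|\le\frac{C\log r}{r}\big(\E_\pi\|\nabla\log\pi\|^2\big)^{1/2}.
\]
\end{lem}

\subsection{Queries and resolvents}\label{sec:queries}
Let $W\in U(k)$ be unknown. A \emph{forward query} reveals $W$ on a subspace, and a \emph{backward query} reveals $W^*$ on a subspace. The subspace may depend on everything revealed earlier. After finitely many queries, the answers amount to the restriction of $W$ to a subspace $\mathcal U$. We call $K=WP_{\mathcal U}$ the \emph{known part}, and write
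\[
\Pin=I-K^*K,\qquad\Pout=I-KK^* .
\]
The unitaries consistent with the answers are the matrices $K+V$, where $V$ is an isometry from the range of $\Pin$ onto the range of $\Pout$. They form a copy of $U(k-\rank K)$, and $\E_K$ denotes the uniform average over them. If $W$ is Haar distributed, its conditional law is uniform on this set, by invariance and induction on the queries. Hence, if $W$ has a positive density $\pi$, its conditional density on this set is proportional to $\pi$.

Fix $\gamma\in(0,1/2]$ and let $\zeta=1-\gamma$. For $\|K\|\le1$ define
\[
R(K)=(I-\zeta K)^{-1},\qquad M(K)=R(K)+R(K)^*-I .
\]
Then $\|R(K)\|\le\gamma^{-1}$, and $R$ is $\gamma^{-2}$-Lipschitz. From $\zeta KR=\zeta RK=R-I$ we get
\begin{equation}\label{eq:M}
M=R^*(I-\zeta^2K^*K)R=R(I-\zeta^2KK^*)R^*\succeq0 .
\end{equation}
The uniform law of $V$ is invariant under multiplication by a phase, and $z\mapsto(I-\zeta K-\zeta zV)^{-1}$ is holomorphic for $|z|<1/\zeta$. The mean value property gives
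\begin{equation}\label{eq:mean}
\E_KR(W)=R(K),\qquad\E_KM(W)=M(K).
\end{equation}
Fix a unit vector $e$. For Haar distributed $W$, \eqref{eq:mean} with $K=0$ and the Poincar\'e inequality show that
\begin{equation}\label{eq:conc}
e^*M(W)e\ \text{ and }\ \tfrac1k\tr M(W)\ \text{ have mean $1$ and variance at most }\ \frac{C}{\gamma^4k}.
\end{equation}

\section{Optimal Lower Bound for Learners with Bounded Memory}
Let $d=2k$ and draw $W$ from Haar measure on $U(k)$. Given $W$ and a parameter $a\ge0$, an example is
\begin{equation}\label{eq:model}
x=(I-W)g+\gamma z+a\,y\,e ,
\end{equation}
where $g,z\in\CC^k$ and $y\in\R$ are independent standard Gaussians. With $Q=(I-W)(I-W)^*+\gamma^2I$, the risk is
\begin{equation}\label{eq:risk}
F(w)=w^*Qw+(a\langle w,e\rangle-1)^2 .
\end{equation}
A good predictor must correlate with $e$ and be nearly fixed by $W$. We measure this by
\[
\Psi(w)=\frac{|e^*w|^2}{w^*Qw},\qquad\Psi(0)=0 .
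\]
Theorem \ref{thm:main} follows from a bound on how fast $\Psi$ can grow.

\begin{thm}\label{thm:speed}
Let $k$ be sufficiently large, $k^{-1/26}\le\gamma\le1/2$ and $1\le S\le k^2\gamma^{23}/\log^{13}k$. Every $S$-bit learner that reads $N$ examples from \eqref{eq:model} satisfies
\[
\E\,\Psi(\hat w)\le C(1+N/k),
\]
where the expectation includes the choice of $W$.
\end{thm}

\begin{proof}\textbf{(of Theorem \ref{thm:main})}
Take $\gamma=9/\sqrt\kappa$ and $a^2=8\gamma/\sigma^2\le72$. The assumptions imply $\kappa\le d^{1/13}$, and with it the hypotheses of Theorem \ref{thm:speed}. The covariance of $x$ has its eigenvalues in $[\gamma^2,77]$, so that of $x/9$ has its eigenvalues in $[1/\kappa,1]$. A fixed rescaling of the instances can be absorbed into the learner, and we keep working with $x$.

Since $(I-\zeta W)^*(I-\zeta W)=\zeta(I-W)^*(I-W)+\gamma^2I$ and $W$ is normal,
\begin{equation}\label{eq:Q}
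\zeta Q\preceq(I-\zeta W)^*(I-\zeta W)\preceq Q .
\end{equation}
Together with \eqref{eq:M}, this gives $Q^{-1}\succeq\frac{\zeta}{1-\zeta^2}M(W)\succeq\frac1{4\gamma}M(W)$. By \eqref{eq:conc}, the event $e^*M(W)e\ge1/2$ has probability at least $1/2$. On this event
\[
\min_wF(w)=\frac1{1+a^2e^*Q^{-1}e}\le\frac{8\gamma}{a^2}=\sigma^2 .
\]
By Theorem \ref{thm:speed}, some $W$ in the event has $\E[\Psi(\hat w)\mid W]\le C(1+N/k)$. Minimizing \eqref{eq:risk} over the complex multiples of $\hat w$ gives $F(\hat w)\ge1/(1+a^2\Psi(\hat w))$. Markov's inequality completes the proof.
\end{proof}

The rest of the section proves Theorem \ref{thm:speed}. The difficulty is that $O(k)$ examples already say a great deal about every direction of $W$, so we cannot condition on the data. We condition instead on slightly enlarged memory states and on a few queries. Sections \ref{sec:report} and \ref{sec:posterior} show that $W$ is then close to uniform outside its known part. Section \ref{sec:progress} shows that from such a position, even a query of dimension $ck$ makes only constant progress. One such query determines the next $ck$ examples, up to independent noise, and most of its answer can be forgotten afterwards.

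\subsection{What a short message says about a tall matrix}\label{sec:report}
Consider an $S$-bit function of a noisy $k\times n$ matrix, where $n\ll k$. The gradient of its log-likelihood has few large singular values, and we would like the message to name the corresponding right singular vectors. Naming them sends more bits, which may create new large singular values. The process converges because a vector in $\CC^n$ is cheap to describe.

\begin{lem}\label{lem:report}
Let $n\le k$ and $1\le S\le k^2$, and let $f:\CC^{k\times n}\to\{0,1\}^S$ be measurable. There is a Markov kernel $p(\omega\mid Y)$ from $\CC^{k\times n}$ to a countable set of \emph{reports}, each of which specifies a string $\omega_0\in\{0,1\}^S$ and a subspace $L\subseteq\CC^n$. Each function $p(\omega\mid\cdot)$ is either smooth and positive or identically zero. Moreover, for every $Y$ and $\omega\sim p(\cdot\mid Y)$:
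\begin{enumerate}
\item $\omega_0$ is distributed as $f(Y+\gamma Z)$, where $Z$ is standard Gaussian;
\item $\E\dim L\le CS/(n\log k)$;
\item $\|\nabla_Y\log p(\omega\mid Y)\,P_{L^\perp}\|\le C\gamma^{-1}(\sqrt n+\vartheta)\log^2k$ for a random $\vartheta\ge0$ with $\E\vartheta^2\le9$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h=\lceil\log_2S\rceil+2$, $\nu=\gamma/\sqrt h$ and $\tau^2=C_0n\log k$, where $C_0$ is a large constant. Let $Z_1,\dots,Z_h$ be independent standard Gaussian matrices, and put
\[
Y_i=Y+\nu\sum_{j>i}Z_j,\qquad0\le i\le h .
\]
Thus $Y_h=Y$, and $Y_0$ is distributed as $Y+\gamma Z$.

\emph{Construction.} Set $\omega_0=f(Y_0)$ and $Z_0=0$. For $i=1,\dots,h$, write $\omega_{<i}=(\omega_0,\dots,\omega_{i-1})$ and define
\[
A_i=\E[Z_i\mid Y_i,\omega_{<i}],\qquad\Delta_i=\E[Z_i-Z_{i-1}\mid Y_i,\omega_{<i}].
\]
For $i<h$, take a singular value decomposition $\Delta_i=\sum_js_ju_jv_j^*$. For each $s_j>\tau$, round the real coordinates of $s_jv_j$ to the nearest multiples of $1/n$. Let $\omega_i$ be the list of rounded vectors, and let $L_i$ be their complex span. The report is $\omega=\omega_{<h}$, with $L=L_1+\dots+L_{h-1}$. Item 1 is clear.

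By induction, $A_i$, $\Delta_i$ and $\omega_i$ are functions of $(Y_i,\omega_{<i})$, and these functions do not depend on $Y$. Since $Y_{i-1}=Y_i+\nu Z_i$, the probability of any value of $\omega_{<i}$ given $Y_i$ is the Gaussian convolution of a $[0,1]$-valued function. It is therefore smooth and positive unless it vanishes identically, and its logarithmic gradient is $A_i/\nu$. In particular $\nabla_Y\log p(\omega\mid Y)=A_h/\nu$.

\emph{The descriptions shrink.} A rounded vector has a prefix-free encoding of length $O(n\log(ns_j))$. For $s_j>\tau$ and $C_0$ large, this is at most $s_j^2/8$, including a continuation bit. With one more bit to end the list, we get the entropy bound
\[
H(\omega_i)\le1+\tfrac18\E\|\Delta_i\|_F^2\qquad(1\le i<h).
\]
A distribution with mean $m$ has relative entropy at least $\|m\|^2/(2v)$ with respect to $N(0,vI)$. Hence, if $X\sim N(0,vI)$ is independent of $\mathcal A$ and $\eta$ is discrete,
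\begin{equation}\label{eq:info}
\E\big\|\E[X\mid\mathcal A,\eta]\big\|_F^2\le2v\,I(X;\eta\mid\mathcal A)\le2v\,H(\eta).
\end{equation}
This gives $\E\|\Delta_1\|_F^2\le2S$.

Now let $i\ge2$. The tuple $\omega_{<i-1}$ is a function of $Y_0,\dots,Y_{i-2}$, so it depends on $Z_{i-1}$ and $Z_i$ only through their sum. The difference $Z_i-Z_{i-1}$ is therefore independent of $(Y_i,\omega_{<i-1})$, and \eqref{eq:info} charges it for the last description only:
\[
\E\|\Delta_i\|_F^2\le4H(\omega_{i-1})\le4+\tfrac12\E\|\Delta_{i-1}\|_F^2 .
\]
Thus $\E\|\Delta_i\|_F^2\le8+2^{2-i}S$. Since $\dim L_i\le\|\Delta_i\|_F^2/\tau^2$, summing over $i$ proves item 2. Also, $\vartheta=\|\Delta_h\|_F$ has $\E\vartheta^2\le9$.

\emph{The gradient is small outside $L$.} The rounding errors at level $i$ have total Frobenius norm at most $1$, so $\|\Delta_iP_{L_i^\perp}\|\le\tau+1$. For $i\ge2$ we have $\E[Z_{i-1}\mid Y_i,Y_{i-1},\omega_{<i}]=A_{i-1}$. Indeed, $\omega_{i-1}$ is a function of $(Y_{i-1},\omega_{<i-1})$, and $Z_1,\dots,Z_{i-1}$ are independent of $(Y_i,Y_{i-1})$. Therefore
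\[
A_i-\Delta_i=\E[A_{i-1}\mid Y_i,\omega_{<i}].
\]
The subspace $L_{<i}=L_1+\dots+L_{i-1}$ is determined by $\omega_{<i}$, so its projection can be moved inside this expectation. Starting from $A_1=\Delta_1$, induction and Jensen's inequality give
\[
\|(A_i-\Delta_i)P_{L_{<i}^\perp}\|\le(i-1)(\tau+1).
\]
Hence $\|A_hP_{L^\perp}\|\le h(\tau+1)+\vartheta$. Dividing by $\nu$ and using $h=O(\log k)$ proves item 3.
\end{proof}

\subsection{The posterior is nearly uniform outside a small subspace}\label{sec:posterior}
If $N>k/\gamma$, Theorem \ref{thm:speed} is immediate: by \eqref{eq:Q} and \eqref{eq:M}, every $w$ has $\Psi(w)\le e^*M(W)e/(1-\zeta^2)$, whose mean is at most $1/\gamma$. So assume $N\le k/\gamma$, and set
\[
n=\Big\lfloor\frac{k\gamma^{10}}{\log^7k}\Big\rfloor,\qquad q=\frac{\gamma}{32000}.
\]
Divide the stream into \emph{batches} of $n$ examples. Group the batches into \emph{epochs}, each with between $k/8000$ and $k/4000$ examples. Complete the last epoch with examples that the learner ignores. There are then $T\le C(1+N/k)$ epochs, at most $2k/\gamma$ examples, and $J\le2k/(\gamma n)$ batches. Since $\gamma\ge k^{-1/26}$ and $k$ is large, $J\le n$.

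Let $G_b\in\CC^{k\times n}$ hold the vectors $g$ of batch $b$. Given $G_b$, the labels, the tape and the previous state, the state after batch $b$ is a function of $WG_b+\gamma Z$ with $Z$ standard Gaussian. We generate this state through Lemma \ref{lem:report}, with $Y=WG_b$ and fresh noise. This leaves the joint law of $W$ and the learner's states unchanged. It gives a kernel $p_b$, a report $\omega^{b}$, a subspace $L_b$, and a $k\times n$ matrix
\[
D_b=\nabla\log p_b(\omega^{b}\mid WG_b)\,P_{L_b^\perp}.
\]
Independently of everything else, \emph{mark} each batch with probability $q$.

Let $\Omega_t$ consist of the tape, together with the matrices $G_b$, labels, marks and reports of the first $t$ epochs. The \emph{history} $\HH_t$ is generated by $\Omega_t$ and two queries, where $b$ ranges over the batches of these epochs:
\begin{enumerate}
\item a forward query on the subspaces $G_bL_b$ for all $b$, and on the columns of $G_b$ for marked $b$;
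\item a backward query on the columns of $D_b$ for marked $b$.
\end{enumerate}
The second query is legitimate because the first reveals $WG_b$, and hence $D_b$, for marked $b$. A \emph{view} is a $\sigma$-field obtained from some $\HH_t$ by adjoining independent randomness and making finitely many further queries. Histories and views are used only in the analysis.

\begin{lem}\label{lem:posterior}
Let $\F$ be a view with known part $K$. There is an $\F$-measurable $\varepsilon_\F\ge0$ with $\E\varepsilon_\F\le C\gamma^3$ such that, on the event $\rank K\le k/2$, the conditional law of $W$ satisfies
\[
\big|\E[\varphi(W)\mid\F]-\E_K\varphi(W)\big|\le\varepsilon_\F
\]
simultaneously for all real $1$-Lipschitz $\varphi$.
\end{lem}

\begin{proof}
Let $\F$ be obtained from $\HH_t$. Given $\Omega_t$, the density of $W$ is proportional to $\prod_bp_b(\omega^{b}\mid WG_b)$, where $b$ ranges over the first $t$ epochs. This function is smooth and positive, and its logarithm has Euclidean gradient
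\[
\Gamma=\sum_b\nabla\log p_b(\omega^{b}\mid WG_b)\,G_b^* .
\]
Given $\F$, the density is the restriction of this function to the unitaries consistent with $K$. Tangent vectors $X$ to that set satisfy $X=\Pout X\Pin$. The Riemannian gradient of the log-density is $W$ times the skew-Hermitian part of $W^*\Pout\Gamma\Pin$, so its operator norm is at most $\|\Pout\Gamma\Pin\|$.

The forward query ensures that $P_{L_b}G_b^*\Pin=0$. Write $\mathbf D=[D_1,D_2,\dots]$ and $\mathbf G=[G_1,G_2,\dots]$. Then
\[
\|\Pout\Gamma\Pin\|=\|\Pout\mathbf D\mathbf G^*\Pin\|\le\|\Pout\mathbf D\|\,\|\mathbf G\| .
\]
The backward query ensures that $\Pout D_b=0$ for marked $b$. The marks are independent of $(\mathbf D,\mathbf G)$, so Lemma \ref{lem:under} applies conditionally on these matrices. Item 3 of Lemma \ref{lem:report} holds for every $f$ and $Y$, and so
\[
\E\big[\max_b\|D_b\|^2\,\big|\,\mathbf G\big]\le C\gamma^{-2}(n+J)\log^4k\le C\gamma^{-2}n\log^4k .
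\]
Finally, $\mathbf G$ is a standard Gaussian matrix with $k$ rows and at most $2k/\gamma$ columns, so $\E\|\mathbf G\|^2\le Ck/\gamma$. Altogether,
\[
\E\|\Pout\Gamma\Pin\|^2\le C\cdot\frac{\log k}{\gamma}\cdot\frac{n\log^4k}{\gamma^2}\cdot\frac k\gamma\le\frac{Ck^2\gamma^6}{\log^2k}.
\]
The claim follows from Lemma \ref{lem:transport}, with $\varepsilon_\F=\frac{C\log k}{k}\,\E[\|\Pout\Gamma\Pin\|^2\mid\F]^{1/2}$.
\end{proof}

\subsection{One query makes constant progress}\label{sec:progress}
Let $u(K)=R(K)^*e$. If $w$ lies in the known subspace $\mathcal U$, then $w=R(K)(I-\zeta W)w$. By Cauchy--Schwarz and \eqref{eq:Q},
\begin{equation}\label{eq:cert}
\Psi(w)\le\|u(K)\|^2\qquad\text{for all }w\in\mathcal U .
\end{equation}
We first bound the change in $u$ when the unknown part of $W$ is exactly uniform.

\begin{lem}\label{lem:haar}
Fix a known part $K$ and a query. Let $K'$ be the known part after the query, and suppose that $\rank K'\le k/1000$. Then
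\[
\E_K\|u(K')-u(K)\|^2\le\frac Ck\,\big(e^*M(K)e\big)\,\tr M(K).
\]
\end{lem}

\begin{proof}
Write $R=R(K)$, $M=M(K)$ and $W=K+V$. Then $K'=K+\Delta$, where $\Delta=VP$ for a forward query and $\Delta=PV$ for a backward query. Here $P$ is a fixed projection of rank at most $k/1000$, with $P\preceq\Pin$ or $P\preceq\Pout$ respectively. By \eqref{eq:M},
\begin{equation}\label{eq:flux}
R^*\Pin R\preceq M,\qquad R\Pout R^*\preceq M .
\end{equation}
Since $\Pout K=0$, we have $\Pout R=\Pout$, and hence $\Pout M\Pout=\Pout$. So $\Theta=\Pin R\Pout$ has norm at most $1$. Expanding the resolvent and using $\Delta R\Delta=\Delta\Theta\Delta$ gives
\[
R(K')-R=R\,\Xi\,R,\qquad\Xi=\zeta\Delta(I-\zeta\Theta\Delta)^{-1}=\Pout\Xi\Pin .
\]
Every term in the power series of $\Xi$ is homogeneous of positive degree in $V$, so $\E_K\Xi=0$ by phase invariance. The derivative of $\Xi$ is
\[
\dot\Xi=\zeta\,(I-\zeta\Delta\Theta)^{-1}\,\dot\Delta\,(I-\zeta\Theta\Delta)^{-1}.
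\]
Both inverses have norm at most $1/\gamma$.

We claim that both have norm at most $3$, except with probability $e^{-ck}$. Consider a forward query. For fixed unit vectors $v,v'$ in the range of $P$, the vector $Vv'$ is uniform on a complex sphere of dimension $r=k-\rank K$. Thus $\Pr(|v^*\Theta Vv'|>1/4)\le e^{-(r-1)/16}$. A union bound over pairs from a $1/4$-net of size $9^{2\rank P}$ shows that $\|P\Theta VP\|\le1/2$, except with probability $e^{-ck}$. In that case the $j$-th powers of $\Theta\Delta$ and $\Delta\Theta$ have norm at most $2^{1-j}$ for $j\ge1$, which proves the claim. For a backward query use $PV\Theta P$ in the same way.

The Poincar\'e inequality now gives, for all fixed vectors $v$ and $v'$,
\[
\E_K|v^*\Xi v'|^2\le\frac Ck\big(81+\gamma^{-4}e^{-ck}\big)\|v\|^2\|v'\|^2\le\frac Ck\|v\|^2\|v'\|^2 .
\]
Take $v=\Pout R^*e$, sum over the columns $v'$ of $\Pin R$, and apply \eqref{eq:flux}.
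\end{proof}

Our potential is defined through the true posterior mean:
\[
\bar u(\F)=\E[u(W)\mid\F],\qquad\Phi(\F)=\E\|\bar u(\F)\|^2 .
\]
By Jensen's inequality, $\Phi$ does not increase when information is forgotten. Let $\F$ be a view with known part $K$. By \eqref{eq:mean} and Lemma \ref{lem:posterior}, $\|\bar u(\F)-u(K)\|\le\gamma^{-2}\varepsilon_\F$ whenever $\rank K\le k/2$. Both vectors have norm at most $1/\gamma$, so
\begin{equation}\label{eq:close}
\E\big[\mathbf 1\{\rank K\le k/2\}\,\|\bar u(\F)-u(K)\|^2\big]\le2\gamma^{-3}\E\varepsilon_\F\le C .
\end{equation}

\begin{lem}\label{lem:step}
Let $\F'$ be obtained from a view $\F$ by one query, and let $K'$ be its known part. Then
\[
\Phi(\F')\le\Phi(\F)+C+4\gamma^{-2}\Pr(\rank K'>k/1000).
\]
\end{lem}

\begin{proof}
Let $K$ be the known part of $\F$. The event $\mathcal E=\{\rank K'\le k/1000\}$ belongs to $\F$, because the query is chosen before it is answered. We have $\Phi(\F')-\Phi(\F)=\E\|\bar u(\F')-\bar u(\F)\|^2$, and the integrand is at most $4\gamma^{-2}$. By \eqref{eq:close} for $\F$ and for $\F'$, it suffices to bound $\E[\mathbf 1_{\mathcal E}\|u(K')-u(K)\|^2]$ by a constant.

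Given $\F$, the quantity $\|u(K')-u(K)\|^2$ is a $4\gamma^{-3}$-Lipschitz function of $W$. Lemmas \ref{lem:posterior} and \ref{lem:haar} therefore bound this expectation by
\[
C+C\,\E[\mathbf 1_{\mathcal E}\,m_1m_2],\qquad m_1=e^*M(K)e,\quad m_2=\tfrac1k\tr M(K).
\]
By \eqref{eq:mean} and Lemma \ref{lem:posterior}, on $\mathcal E$ the numbers $m_1$ and $m_2$ are within $2\gamma^{-2}\varepsilon_\F$ of the conditional means of the two variables in \eqref{eq:conc}. Hence, for $i=1,2$,
\[
\E[\mathbf 1_{\mathcal E}|m_i-1|]\le C\gamma^{-2}k^{-1/2}+C\gamma\le C\gamma .
\]
Since $0\le m_1\le2/\gamma$, we conclude that
\[
\E[\mathbf 1_{\mathcal E}m_1m_2]\le\E[\mathbf 1_{\mathcal E}m_1]+\frac2\gamma\,\E[\mathbf 1_{\mathcal E}|m_2-1|]\le C .\qedhere
\]
\end{proof}

\subsection{Revealing an epoch and forgetting it}
\begin{proof}\textbf{(of Theorem \ref{thm:speed})}
We compare $\HH_t$ with $\HH_{t+1}$. Adjoin to $\HH_t$ all the randomness of epoch $t+1$: the matrices $G_b$, the labels, the marks, and the noise matrices used in Lemma \ref{lem:report}. These are independent of $(W,\HH_t)$, so $\Phi$ does not change. Then make two queries.

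The first is a forward query on the columns of all the matrices $G_b$ of the new epoch. After it, every state, report, subspace $L_b$ and matrix $D_b$ of that epoch is determined. The second is a backward query on the columns of the new marked matrices $D_b$. The resulting view contains $\HH_{t+1}$, so its potential is at least $\Phi(\HH_{t+1})$.

It remains to control the ranks. By item 2 of Lemma \ref{lem:report} and the bound on $S$,
\[
\E\sum_{b\le J}\dim L_b\le\frac{2k}{\gamma n}\cdot\frac{CS}{n\log k}\le C\gamma^2k .
\]
So this sum exceeds $k/4000$ with probability at most $C\gamma^2$. The number of marked batches has mean and variance at most $k/(16000n)$. By Chebyshev's inequality it exceeds $k/(8000n)$ with probability at most $16000n/k\le C\gamma^2$. Each marked batch adds at most $2n$ to the rank, and the query on a whole epoch adds at most $k/4000$. Thus, outside an event of probability $C\gamma^2$, all the known parts above have rank at most $3k/4000$.

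Applying Lemma \ref{lem:step} twice gives $\Phi(\HH_{t+1})\le\Phi(\HH_t)+C$. By \eqref{eq:mean}, $\Phi(\HH_0)=1$, and so $\Phi(\HH_T)\le1+CT$.

The output $\hat w$ is determined by $\HH_T$. Make one last forward query on $\hat w$, obtaining a view $\F$ with known part $K$. By Lemma \ref{lem:step}, $\Phi(\F)\le C(1+T)$. Then \eqref{eq:cert} and \eqref{eq:close} give
\[
\E\Psi(\hat w)\le\E\|u(K)\|^2\le2\Phi(\F)+C+\gamma^{-2}\Pr(\rank K>k/2)\le C(1+N/k).\qedhere
\]
\end{proof}

\section{Learning without a Stored Preconditioner}
We now prove Theorem \ref{thm:upper}. Let $H_\mu=\Sigma+\mu I$ and $\|w\|_H^2=w^\top Hw$. A \emph{$(\mu,\delta)$-solver} is a routine that takes a vector $v$, reads fresh examples, and returns $w$ with
\[
\E\|w-H_\mu^{-1}v\|_{H_\mu}^2\le\delta^2\|H_\mu^{-1}v\|_{H_\mu}^2 .
\]
For $\mu\ge\lambda_1$, the map $v\mapsto v/(2\mu)$ is a $(\mu,1/2)$-solver that reads no examples. The next two lemmas improve the accuracy and lower the ridge parameter. Errors are measured in root mean square.

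\begin{lem}\label{lem:boost}
For $\delta\in(0,1)$, a $(\mu,\delta)$-solver can be built from $O(\log(2/\delta))$ calls to a $(\mu,1/2)$-solver, with $O((1+d_\mu)/\delta^2)$ further examples per call and $O(1)$ further vectors of storage.
\end{lem}
\begin{proof}
Let $\hat\Sigma$ be the empirical covariance of $s$ fresh examples. The product $\hat\Sigma w$ can be accumulated in one vector, and the Gaussian fourth moment formula gives
\[
\E\|(\hat\Sigma-\Sigma)w\|_{H_\mu^{-1}}^2=\frac{\tr(\Sigma H_\mu^{-1})\,w^\top\Sigma w+w^\top\Sigma H_\mu^{-1}\Sigma w}{s}\le\frac{1+d_\mu}{s}\|w\|_{H_\mu}^2 .
\]
Choose $s$ so that $(1+d_\mu)/s\le(\delta/12)^2$. Starting from $w=0$, repeatedly add to $w$ the output of the solver on $v-(\hat\Sigma+\mu I)w$. The relative errors satisfy $e_0=1$ and
\[
e_{j+1}\le\tfrac12e_j+\tfrac32\cdot\tfrac\delta{12}(1+e_j)\le\tfrac58e_j+\tfrac\delta8 .
\]
Hence $e_j\le(5/8)^j+\delta/3$.
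\end{proof}

\begin{lem}\label{lem:descend}
For $\theta\ge2$, a $(\mu,1/2)$-solver can be built from $O(\sqrt\theta)$ calls to a $(\theta\mu,c\theta^{-3})$-solver and $O(1)$ further vectors of storage.
\end{lem}
\begin{proof}
Let $A=\theta\mu H_{\theta\mu}^{-1}$ and $\rho=1-1/\theta$. Then $0\preceq A\preceq I$ and $H_\mu^{-1}=(I-\rho A)^{-1}H_{\theta\mu}^{-1}$. Choose $m=O(\sqrt\theta)$ so that the Chebyshev polynomial $T_m$ has $T_m(1/\rho)\ge4$, and define the polynomial
\[
\psi(t)=\frac{1-T_m(t)/T_m(1/\rho)}{1-\rho t}.
\]
With $v_0=H_{\theta\mu}^{-1}v$, the vector $\psi(A)v_0$ approximates $H_\mu^{-1}v$ to relative error $1/4$ in the $H_\mu$ norm. Since $|\psi|\le2\theta$ on $[-1,1]$, its Chebyshev coefficients are $O(\theta)$.

Compute $v_0$, and then the vectors $T_j(A)v_0$ by the three-term recurrence, using a $(\theta\mu,\delta)$-solver for each application of $H_{\theta\mu}^{-1}$. Errors propagate through Chebyshev polynomials of the second kind, which are at most $m$ on $[-1,1]$. By induction, if $m^2\delta$ is small, each vector has error $O(m^2\delta)\|v_0\|_{H_{\theta\mu}}$ in the $H_{\theta\mu}$ norm. The error in $\psi(A)v_0$ is then $O(m^3\theta\delta)\|v_0\|_{H_{\theta\mu}}$. We have $H_\mu\preceq H_{\theta\mu}$ and $\|v_0\|_{H_{\theta\mu}}\le\|H_\mu^{-1}v\|_{H_\mu}$, so $\delta=c\theta^{-3}$ adds a relative error of at most $1/4$.
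\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:upper})}
Alternate the two lemmas. For $\mu<\lambda_1$ we have $d_\mu\ge1/2$, so the number of examples read by the resulting $(\mu,1/2)$-solver obeys
\[
N(\mu)\le C\sqrt\theta\log\theta\,\big(N(\theta\mu)+\theta^6d_\mu\big).
\]
Choose $\theta=\theta(\alpha)$ so that $C\sqrt\theta\log\theta\le\frac12\theta^{1/2+\alpha}$. Unrolling the recursion gives a geometric series, and bounds $N(\lambda)$ as claimed.

Let $v=\E[xy]$, so that $\|v\|_{H_\lambda^{-1}}\le1$. The average $\hat v$ of $xy$ over $s$ examples has $\E\|\hat v-v\|_{H_\lambda^{-1}}^2\le(1+d_\lambda)/s$. Take $s=O(d_\lambda/\epsilon)$ and apply a $(\lambda,c\sqrt\epsilon)$-solver to $\hat v$. With probability at least $0.95$, the output satisfies $\|\hat w-H_\lambda^{-1}v\|_{H_\lambda}^2\le\epsilon/4$. The left side is the suboptimality of $\hat w$ for $F(w)+\lambda\|w\|^2$. Since $\lambda B^2=\epsilon/2$, the excess risk is at most $3\epsilon/4$.

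Finally we count bits, scaling so that $\lambda_1=1$. The recursion has $O(\log(2/\lambda))$ levels, each holding $O(1)$ vectors and counters. For fixed examples every routine is linear in its input. In root mean square, each level enlarges its inputs and the rounding errors of the level below by at most a constant factor. Hence, with probability at least $0.99$, all stored numbers are at most $\mathrm{poly}(d/\lambda)$, and rounding to precision $1/\mathrm{poly}(d/\lambda)$ changes the risk by at most $\epsilon/4$. So $O(\log(2d/\lambda))$ bits per coordinate suffice.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG18} N. Agarwal and A. Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv preprint, 2018.
\bibitem{AS15} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015. arXiv:1506.01900.
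\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BHO20} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020. arXiv:1911.02212.
\bibitem{CLMMPS15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{DKS19} Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{COLT}, 2019. arXiv:1902.03498.
\bibitem{DMY25} M. Derezi\'nski, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In \emph{SODA}, 2025. arXiv:2405.05865.
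\bibitem{DS25} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv preprint, 2025.
\bibitem{FGKS15} R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.
\bibitem{GPW17} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.
\bibitem{HKZ14} D. Hsu, S. Kakade and T. Zhang. Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 2014.
\bibitem{JKKNS18} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{COLT}, 2018.
\bibitem{KMSSVY22} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In \emph{COLT}, 2022.
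\bibitem{MSSV22} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
\bibitem{MM13} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electronic Communications in Probability}, 18, 2013.
\bibitem{OpenAI26} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{Precond26} Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
\bibitem{Raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In \emph{FOCS}, 2016.
\bibitem{SSV19} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019. arXiv:1904.08544.
\bibitem{Simchowitz18} M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.
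\bibitem{Tropp12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{Unruh07} D. Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.
\bibitem{Woodruff14} D. P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\end{thebibliography}

\appendix
\section{Additional proofs}\label{sec:additional}

\begin{proof}\textbf{(of Lemma \ref{lem:under})}
Scale so that $\max_b\|D_b\|=1$, and let $A=\sum_bD_bD_b^*$. Let $\chi_b$ indicate that $b$ is marked. For $t>0$ put $\mu=t/q$ and
\[
X_b=q^{-1}(A+\mu I)^{-1/2}D_bD_b^*(A+\mu I)^{-1/2}.
\]
Then $0\preceq X_b\preceq I/t$ and $q\sum_bX_b\preceq I$. The independent centered matrices $(\chi_b-q)X_b$ have norm at most $1/t$, and the sum of their second moments has norm at most $1/t$. The matrix Bernstein inequality \cite{Tropp12} gives
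\[
\Pr\Big(\Big\|\sum_b(\chi_b-q)X_b\Big\|\ge\frac12\Big)\le2k\exp\Big(-\frac{1/8}{1/t+1/(6t)}\Big)\le2ke^{-t/10}.
\]
Outside this event, every unit vector $v$ in the range of $P$ satisfies
\[
v^*Av=\sum_b(1-\chi_b/q)\,\|D_b^*v\|^2\le\tfrac12v^*(A+\mu I)v ,
\]
and so $v^*Av\le t/q$. Thus $\Pr(\|PAP\|>t/q)\le2ke^{-t/10}$. Integrating over $t$ proves the lemma.
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:transport})}
Let $\beta^2=\E_\pi\|\nabla\log\pi\|^2$, and let $(\mathsf P_s)$ be the heat semigroup of $U(r)$. The metric is bi-invariant, so $\mathsf P_s\varphi$ is an average of translates of $\varphi$ and is again $1$-Lipschitz. Hence $|\langle\nabla\mathsf P_s\varphi,X\rangle|\le\|X\|$ for every tangent vector $X$. Integration by parts gives
\[
\Big|\frac{d}{ds}\E_\pi\mathsf P_s\varphi\Big|=\big|\E_\pi\langle\nabla\mathsf P_s\varphi,\nabla\log\pi\rangle\big|\le\beta ,
\]
so $|\E_\pi\varphi-\E_\pi\mathsf P_s\varphi|\le s\beta$.

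By Theorem \ref{thm:lsi}, the relative entropy of $\pi$ with respect to Haar measure is at most $\frac Cr\E_\pi\|\nabla\log\pi\|_F^2\le C\beta^2$. The same inequality implies that the relative entropy decays by a factor $e^{-crs}$ along the semigroup \cite{BGL14}. For $s=C\log r/r$, the density $\mathsf P_s\pi$ therefore has relative entropy at most $C\beta^2/r^2$. The oscillation of $\varphi$ is at most $2$, so Pinsker's inequality gives $|\E_\pi\mathsf P_s\varphi-\E_{\mathrm{Haar}}\varphi|\le C\beta/r$. Adding the two estimates completes the proof.
\end{proof}

\end{document}
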